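\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{claim}{\bf Claim}

\begin{document}

\title{Bi-level Lottery Design without Attainability\\ of the Social Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a perturbed lottery, a social planner chooses a reward and individual offsets, and $N$ players respond with a Nash equilibrium that finances a public good. Kim and Zhu proposed a convex reformulation of the planner's problem under the hypothesis that its convex constraints allow the socially optimal public good. We remove this hypothesis. Letting the planner select among equilibria, we derive a single-level reformulation that is exact for every instance. At each level of the public good near or above the social optimum, it splits into at most $N+2$ convex programs. At the social optimum, it includes investment bounds without which the earlier reformulation can fail. We then give an approximation scheme for Lipschitz constraints, bounded investments, and a compact range of levels that exceed voluntary provision and have nonnegative aggregate payoff. The scheme returns a list of exact equilibria that matches every feasible design in this range up to an error of order $\epsilon$ in payoff, cost and constraints. For a given range, the number of convex programs is polynomial in $1/\epsilon$ and exponential only in the number of weak players. Under standard complexity assumptions, no algorithm can make the first dependence polylogarithmic or remove the second.
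\end{abstract}

\section{Introduction}
Many networked systems rely on self-interested agents for something that benefits all of them, such as a lower peak load or a less congested road. Each agent bears the whole cost of its contribution and receives only part of the benefit, so too little is contributed. Incentive design seeks payment rules that close this gap. Lotteries are attractive rules because the participants pay for the prize, and they have been used or proposed for commuter traffic~\cite{MPR} and demand response~\cite{STAS}.

The theory starts with Morgan~\cite{Morgan}, who shows that a fixed prize lottery improves on voluntary contributions and approaches the social optimum as the prize grows. Efficient provision is obtained with multiplicatively biased raffles in~\cite{FL}, mainly for two players, and with tax lotteries in~\cite{GS}. In contests without a public good, paper~\cite{FW} optimizes biases and head starts, and paper~\cite{He} studies the complexity of finding an equilibrium.

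The closest work is that of Kim and Zhu~\cite{KZ}. Their planner subtracts an offset from each investment and must respect convex constraints. It maximizes the aggregate payoff and, among the maximizers, seeks the cheapest design. Their main result, Theorem~5.1, identifies this bi-level problem with a convex program, provided that some feasible design induces the unconstrained optimal public good $G^*$. (We refer throughout to the arXiv version.) The result says nothing when a budget, a capacity or a minimum requirement excludes $G^*$. We know of no later work that treats this case.

\textbf{Contributions.}
We keep the model of~\cite{KZ} and drop the attainability hypothesis. If a lottery has several equilibria, the planner selects one.

First, we derive a single-level reformulation that is exact for every instance (Theorem~\ref{th:main}). At any level near or above $G^*$, at most $N+2$ convex programs decide feasibility and give the least cost. The case of $G^*$ makes the hypothesis of~\cite{KZ} checkable. It also corrects Theorem~5.1 there, which overlooks two kinds of nonlocal deviation.

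Second, we optimize over the level (Theorem~\ref{th:approx}). Suppose that the constraints are Lipschitz, the investments are bounded, and the level lies in a compact range above voluntary provision on which the aggregate payoff is nonnegative. We compute exact equilibria that match each feasible design up to an error of order $\epsilon$ in payoff, cost and constraints. The number of convex programs is $2^\kappa\epsilon^{-2}$ times a polynomial in $N$ and the parameters of the range. Here $\kappa$ counts the weak players, who value the public good so little that the planner may be able to keep them out.

Third, we show that these losses are inherent (Theorem~\ref{th:hard}). Feasibility is NP-hard on each side of $G^*$, and above $G^*$ this is so even for identical players. Under the exponential time hypothesis, the factor $2^\kappa$ cannot be replaced by $2^{o(\kappa)}$.

Several of the ideas have precedents. Writing shares as functions of an aggregate follows~\cite{CH}, and optimizing over equilibrium outcomes instead of instruments is the approach of~\cite{FW}. Discretizing only the few nonconvex directions is familiar from~\cite{Vavasis}. Our second reduction uses the observation of~\cite{PV,Matsui} that a single nonconvex quadratic term can encode many binary choices.

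\textbf{Paper organization.}
Section~\ref{sec:pre} recalls the model and the earlier result. Section~\ref{sec:low} characterizes the equilibria. Section~\ref{sec:high} contains the reformulation and the approximation scheme, and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:case} solves a budget-constrained instance in closed form.

\section{Preliminaries}\label{sec:pre}
Sections~\ref{sec:payoff} to~\ref{sec:planner} describe the model of~\cite{KZ}. Section~\ref{sec:lim} explains what its known analysis leaves open.

\subsection{Payoff model}\label{sec:payoff}
The players form the set $\VV=\{1,\dots,N\}$, where $N\ge2$. The planner announces a reward $R>0$ and perturbations $c\in[0,\infty)^N$. Player $i$ then invests $s_i\ge0$. Write $\bar s=\sum_i s_i$, $\bar c=\sum_i c_i$ and $x^+=\max\{x,0\}$. The payoff of player $i$ is
\begin{equation}\label{eq:payoff}
U_i(s,R,c)\triangleq
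\begin{cases}
\dfrac{s_i-c_i}{\bar s-\bar c}R+h_i(\bar s-R)-s_i,&\bar s\ge R,\\
0,&\bar s<R.
\end{cases}
\end{equation}
In the first case the lottery is held, and $G=\bar s-R$ is the \emph{level} of the public good. In the second case it is cancelled.

\begin{assumption}\label{as:h}
Each $h_i$ is twice differentiable, strictly increasing and strictly concave on $[0,\infty)$, with $h_i(0)=0$ and $h_i'(G)\to0$ as $G\to\infty$. Moreover, $\sum_i h_i'(0)>1$.
\end{assumption}

The aggregate payoff at level $G$ is $W(G)\triangleq\sum_i h_i(G)-G$. Its maximizer $G^*>0$ solves $\sum_i h_i'(G^*)=1$. The net marginal cost
\[
a_i(G)\triangleq 1-h_i'(G)
\]
is continuous, strictly increasing and less than $1$. Let $G_0$ be the least $G\ge0$ at which all $a_i(G)$ are nonnegative. This is the level provided by voluntary contributions. We have $G_0<G^*$, and all $a_i(G)$ are positive for $G>G_0$.

\subsection{Low-level decision making - Nash equilibrium}
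A profile $s$ is a (pure) Nash equilibrium if no player gains by changing its own investment. Payoff~\eqref{eq:payoff} is undefined when $\bar s=\bar c\ge R$. We admit such profiles neither as equilibria nor as deviations.

\begin{definition}
A \emph{design} is a triple $(R,c,s)$ in which $s$ is a Nash equilibrium for $(R,c)$ and $\bar s\ge R$. Its \emph{outcome} is $(s,R,T)$, where $T\triangleq\bar s-\bar c$. The \emph{active} players are those in $\VV_a\triangleq\{i:s_i>0\}$.
\end{definition}

\subsection{High-level decision making - Social optimum}\label{sec:planner}
A design is \emph{feasible} if $g(s,R)\le0$, where $g=(g_1,\dots,g_m)$ is given.

\begin{assumption}\label{as:g}
Each $g_\ell$ is convex in $(s,R)$.
\end{assumption}

The \emph{cost} of a design is $R+\alpha\bar c$, where $\alpha\ge0$. The planner solves
\begin{equation}\label{eq:bilevel}
\min\ R+\alpha\bar c\quad\text{s.t.}\quad (R,c,s)\ \text{maximizes}\ W(\bar s-R)\ \text{over the feasible designs.}
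\end{equation}

\subsection{Limitations}\label{sec:lim}
Theorem~5.1 of~\cite{KZ} assumes that a feasible design with level $G^*$ exists. It asserts that~\eqref{eq:bilevel} then has the same feasible pairs $(R,c)$ and the same value as
\begin{equation}\label{eq:KZ}
\min_{R>0,\,c\ge0}\ R+\alpha G^*\quad\text{s.t.}\quad \bar c=G^*,\quad s_i=c_i+Rh_i'(G^*)\ \ (i\in\VV),\quad g(s,R)\le0 .
\end{equation}
The first limitation is this hypothesis. The second is that~\eqref{eq:KZ} rests on first order conditions, whereas~\eqref{eq:payoff} is not concave in $s_i$. It can have a pole at $\bar s=\bar c$ and a jump at $\bar s=R$.

For example, take $N=2$, $h_i(G)=\log(1+G)$ and no constraints, so that $G^*=1$. The point $R=\frac12$, $c=(\frac12,\frac12)$, $s=(\frac34,\frac34)$ is feasible in~\eqref{eq:KZ}. Player~1 earns $\log2-\frac12$ there, but earns $1+\log\frac54$ by investing nothing. Thus $s$ is not an equilibrium. We therefore analyze the game from the beginning.

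\section{Analysis of low-level Nash equilibrium}\label{sec:low}
Theorem~\ref{th:low} collects the properties that we need. (P1) excludes degenerate equilibria. (P2) characterizes the remaining ones, with all deviations taken into account, and (P3) makes the characterization explicit. (P4) gives conditions under which equilibrium selection plays no role.

The following notation is used. Given $G,R,T>0$, write $a_i=a_i(G)$ and
\[
\rho\triangleq\frac RT,\qquad q_i\triangleq1-\frac{a_i}{\rho},\qquad \bar\rho(G)\triangleq\frac{\sum_i a_i}{N-1}.
\]
Then $\sum_iq_i\le1$ if and only if $\rho\le\bar\rho(G)$, and the two equalities are equivalent. The function $\bar\rho$ is strictly increasing and less than $2$, and $\bar\rho(G^*)=1$. For $d\ge-G$ with $d\ne-T$, let
\[
\phi_i(d)\triangleq\frac{a_iTd}{T+d}+h_i(G+d)-h_i(G)-d .
\]
Let $\delta_i$ be the largest $\delta\in[0,G]$ such that $\phi_i\le0$ on $[-\delta,\infty)\setminus\{-T\}$. By continuity, a largest one exists if any does. Otherwise put $\delta_i=-\infty$. The \emph{cap} of player $i$ is
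\[
u_i\triangleq
\begin{cases}
\delta_i,&\delta_i<G,\\
\max\{G,\ Rq_i+h_i(G)\},&\delta_i=G.
\end{cases}
\]
Both $q_i$ and $u_i$ are functions of the three scalars $G,R,T$ alone.

\begin{theorem}\label{th:low}
Under Assumption~\ref{as:h}, the following hold for all $R>0$ and $c\ge0$.
\begin{description}
\item[(P1)] Every design has $T>0$ and $G>0$. If $\bar c>0$, the lottery is held at every equilibrium.
\item[(P2)] A profile with $T>0$ and $G>0$ is an equilibrium if and only if each player $i$ satisfies either
\[
0<s_i\le u_i\ \text{ and }\ c_i=s_i-Tq_i,\qquad\text{or}\qquad s_i=0\ \text{ and }\ c_i\le-Tq_i .
\]
\item[(P3)] If $a_i>0$, and in particular if $G>G_0$, then
\begin{equation}\label{eq:cap}
u_i=\begin{cases}T,&T<G,\\ \max\{G,\ Rq_i+h_i(G)\},&T\ge G.\end{cases}
\end{equation}
\item[(P4)] Every design satisfies $G^*\le G\le\bar c$ or $\bar c<G<G^*$. There is at most one equilibrium if $\bar c\ge G^*$, and also if $\bar c>0$ and $h_i'(\bar c)\le\frac12$ for all $i$.
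\end{description}
\end{theorem}

\begin{IEEEproof}
Let $y_i=\sum_{j\ne i}(s_j-c_j)$. Then $\sum_iy_i=(N-1)T$, and the reward term of player $i$ is $R(1-y_i/T)$.

(P1) Suppose that $T<0$ and $\bar c\ge R$. Some player has $y_i<0$. By raising the total investment to just above $\bar c$, this player obtains an arbitrarily large payoff. This excludes designs with $T<0$, as well as cancelled equilibria with $\bar c\ge R$.

Next suppose that $0<\bar c<R$ and $d\triangleq R-\bar s>0$. Any one player can add $d$ so that the lottery is held. The payoffs of these $N$ deviations sum to
\[
\sum_i\Big(R\,\frac{s_i+d-c_i}{R-\bar c}-s_i-d\Big)=\frac{(N-1)d\,\bar c}{R-\bar c}>0,
\]
so one of them is profitable.

Finally, suppose that a design has $G=0$. Then $0<T\le R$. The right derivatives $\partial U_i/\partial s_i$ sum to $(N-1)R/T+\sum_ih_i'(0)-N>0$, a contradiction.

(P2) Let player $i$ change its investment by $d\ge-\min\{s_i,G\}$, with $d\neq-T$. The lottery is still held, and the gain is
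\begin{equation}\label{eq:gain}
\frac{Ry_id}{T(T+d)}+h_i(G+d)-h_i(G)-d .
\end{equation}
Its derivative at $d=0$ is $Ry_i/T^2-a_i=(R/T^2)(Tq_i-s_i+c_i)$.

If $s_i=0$, then $y_i=T+c_i>0$, so~\eqref{eq:gain} is concave on $d\ge0$. Hence $s_i$ is a best response exactly when $c_i\le-Tq_i$.

If $s_i>0$, the derivative must vanish, that is, $c_i=s_i-Tq_i$. In that case~\eqref{eq:gain} equals $\phi_i(d)$. None of these deviations is profitable exactly when $\min\{s_i,G\}\le\delta_i$. The remaining deviations cancel the lottery and exist only if $s_i>G$. They are unprofitable exactly when the current payoff $Rq_i+h_i(G)-s_i$ is nonnegative. Together, the two conditions say that $s_i\le u_i$.

(P3) We have
\[
\phi_i(d)=-\frac{a_id^2}{T+d}+\big[h_i(G+d)-h_i(G)-h_i'(G)d\big].
\]
Both terms are nonpositive for $d>-T$. If $T<G$, then $\phi_i(d)\to+\infty$ as $d\uparrow-T$. Hence $\delta_i=\min\{T,G\}$.

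(P4) By (P2), every design satisfies $s_i-c_i=\max\{Tq_i,-c_i\}$. Since $T=R+G-\bar c$, the level determines $s$, and
\begin{equation}\label{eq:agg}
\sum_i\max\{Tq_i,-c_i\}=T .
\end{equation}
If $G\le\bar c$, then $\rho\ge1$ and all $q_i$ are positive. Equation~\eqref{eq:agg} gives $\rho=\bar\rho(G)$, so $G\ge G^*$. If $G>\bar c$, then $\rho<1$. In this case $G\ge G^*$ would give $q_i^+<h_i'(G)$ for all $i$. Then $\sum_iq_i^+<1$, contrary to~\eqref{eq:agg}. This proves the first assertion, which also appears in Theorem~4.2 of~\cite{KZ}.

Under either uniqueness hypothesis, every equilibrium gives a design by (P1). If $\bar c\ge G^*$, its level solves $R/(R+G-\bar c)=\bar\rho(G)$ with a positive denominator. The left side decreases in $G$ and the right side increases, so there is at most one solution.

If $0<\bar c<G^*$ and all $h_i'(\bar c)\le\frac12$, the level exceeds $\bar c$. For $G>\bar c$ we have $T>R$ and $a_i\ge\frac12$. The function $Tq_i=T-a_iT^2/R$ of $G$ then has derivative $1-2a_iT/R+h_i''(G)T^2/R<0$. So~\eqref{eq:agg} again has at most one solution.
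\end{IEEEproof}

\section{Convex decomposition of the high-level problem}\label{sec:high}
We first eliminate the perturbations and the low-level game. We then approximate the resulting problem by finitely many convex programs.

\subsection{Exact reformulation}
Consider the following system in $(s,R,T)$, in which $G=\bar s-R$:
\begin{equation}\label{eq:system}
G,R,T>0,\qquad Tq_i^+\le s_i\le u_i\ \ (i\in\VV),\qquad \sum_{i\in\VV}q_i\le1\le\sum_{i:\,s_i>0}q_i .
\end{equation}
Its convex structure appears once $G$, $\rho$ and the excluded players are fixed. A \emph{pattern} is a triple $(G,\rho,S)$ with $G>G_0$, $\rho>0$ and $S\subseteq\VV$ such that
\[
q_i<0\ \ (i\notin S),\qquad \sum_{i\in\VV}q_i\le1\le\sum_{i\in S}q_i .
\]
Its \emph{slice} is the set of $(s,R,T)$ with $T>0$ and
\begin{equation}\label{eq:slice}
R=\rho T,\qquad\bar s=R+G,\qquad Tq_i^+\le s_i\le u_i\ \ (i\in S),\qquad s_i=0\ \ (i\notin S).
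\end{equation}
For $G>G_0$, the continuous function $\rho\mapsto\sum_i(1-a_i/\rho)^+$ rises from $0$ to $N$ and is strictly increasing where it is positive. It therefore equals $1$ at a unique point $\hat\rho(G)>\min_ia_i$. The \emph{weak} players at level $G$ are those in
\[
\KK(G)\triangleq\{i:a_i(G)>\hat\rho(G)\}.
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:h} and~\ref{as:g}, the following hold.
\begin{description}
\item[(a)] The outcomes of designs are exactly the solutions of~\eqref{eq:system}. Hence~\eqref{eq:bilevel} is equivalent to maximizing $W(\bar s-R)$, and then minimizing $R+\alpha(\bar s-T)$, subject to~\eqref{eq:system} and $g(s,R)\le0$.
\item[(b)] The outcomes with $G>G_0$ are exactly the points of the slices. Each slice is a union of at most $N+2$ explicit polyhedra, and each pattern satisfies $\VV\setminus S\subseteq\KK(G)$.
\item[(c)] If $G>G_0$ and $\KK(G)=\emptyset$, then $(G,\bar\rho(G),\VV)$ is the only pattern at level $G$. At most $N+2$ convex programs then decide whether this level is feasible and give its least cost. The condition holds for all $G\ge G^*$ and in a neighborhood of $G^*$. It holds for all $G>G_0$ if $N=2$ or the players are identical.
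\item[(d)] A triple $(R,c,s)$ with $R>0$ and $c\ge0$ is a design with level $G^*$ if and only if $\bar c=G^*$ and, for all $i$,
\begin{equation}\label{eq:first}
s_i=c_i+Rh_i'(G^*)\le
\begin{cases}R,&R<G^*,\\ \max\{G^*,\ Rh_i'(G^*)+h_i(G^*)\},&R\ge G^*.\end{cases}
\end{equation}
In that case $s$ is the only equilibrium for $(R,c)$.
\end{description}
\end{theorem}

\begin{IEEEproof}
We prove the two inclusions in (a) as separate claims.

\begin{claim}
Every outcome solves~\eqref{eq:system}.
\end{claim}
\begin{IEEEproof}
Positivity follows from (P1). For an active player, (P2) and $c_i\ge0$ give $Tq_i^+\le s_i\le u_i$. For an inactive player they give $q_i\le0$. Then $a_i>0$, so $u_i>0$ by (P3), and the same bounds hold. The shares $(s_i-c_i)/T$ sum to $1$. They equal $q_i$ for active players and lie in $[q_i,0]$ for inactive ones. This gives the last two inequalities.
\end{IEEEproof}

\begin{claim}
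Every solution of~\eqref{eq:system} is an outcome.
\end{claim}
\begin{IEEEproof}
If $s_i=0$, then $q_i\le0$. By the last two inequalities in~\eqref{eq:system}, some $\lambda\in[0,1]$ satisfies $\sum_{i\in\VV_a}q_i+\lambda\sum_{i\notin\VV_a}q_i=1$. Set
\begin{equation}\label{eq:recover}
c_i=s_i-Tq_i\ \ (i\in\VV_a),\qquad c_i=-\lambda Tq_i\ \ (i\notin\VV_a).
\end{equation}
Then $c\ge0$ and $\bar s-\bar c=T$, and $s$ is an equilibrium by (P2).
\end{IEEEproof}

The level, cost and feasibility of a design depend only on its outcome. This proves (a).

(b) Given an outcome with $G>G_0$, let $S=\VV_a\cup\{i:q_i=0\}$. Then $(G,\rho,S)$ is a pattern whose slice contains the outcome. Conversely, take a point of a slice. Any $i\in S$ with $s_i=0$ has $q_i\le0$, so $\sum_{\VV_a}q_i\ge\sum_Sq_i\ge1$. Hence the point solves~\eqref{eq:system}.

Within a slice, $G$, $\rho$ and $q$ are constants. Only the caps~\eqref{eq:cap} are nonlinear. The first polyhedron is obtained by imposing $0\le T\le G$ and replacing each $u_i$ by $T$. It lies in the slice, because $u_i\ge T$ also at $T=G$, and because $G\le\bar s\le NT$ forces $T>0$. On $T\ge G$, each cap is the maximum of two affine functions of $T$. The breakpoints, of which there are at most $N$, cut $[G,\infty)$ into at most $N+1$ closed intervals on which all caps are affine. These give the other polyhedra.

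A pattern has $\sum_iq_i^+\ge1$, so $\rho\ge\hat\rho(G)$. If $i\notin S$, then $a_i>\rho$, and therefore $i\in\KK(G)$.

(c) The triple $(G,\bar\rho(G),\VV)$ is always a pattern. If $\KK(G)=\emptyset$, then (b) forces $S=\VV$, and hence $\rho=\bar\rho(G)$. Minimizing the linear cost over one polyhedron subject to $g\le0$ is a convex program.

If $\max_ia_i\le\bar\rho(G)$, then $\hat\rho(G)=\bar\rho(G)$ and $\KK(G)=\emptyset$. For $G\ge G^*$ we have $\max_ia_i<1\le\bar\rho(G)$. By continuity, $\max_ia_i<\bar\rho(G)$ also near $G^*$. For $G>G_0$, the inequality is immediate if $N=2$ or all $a_i$ are equal.

(d) The only pattern at level $G^*$ has $\rho=1$. Thus $T=R$ and $q_i=h_i'(G^*)>0$. The statement now follows from (P2), (P3) and (P4).
\end{IEEEproof}

\begin{remark}
Suppose that $G^*$ is attainable. By (d), program~\eqref{eq:KZ} has the correct feasible set if and only if the inequalities in~\eqref{eq:first} hold on all of that set. If an equilibrium is instead taken to mean a solution of the first order conditions with $G,T>0$, the same proof applies with $u_i=\infty$. Each slice is then convex, and (d) gives exactly Theorem~5.1 of~\cite{KZ}.
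\end{remark}

\subsection{Optimizing over the level}
It remains to search over the patterns. A rounded pattern is useful only if its slice contains a point near the original outcome. The next lemma provides this, even though the caps can jump at $T=G$.

For a pattern, put $Q\triangleq\sum_iq_i^+$. Since all $q_i<1$, we have $1\le Q<|S|$, and so $|S|\ge2$. In particular, the interval
\[
J\triangleq\big[\,Q-\rho,\ \max\{1,|S|-\rho\}\,\big]
\]
is nonempty.

\begin{lemma}\label{lem:range}
Let Assumption~\ref{as:h} hold, let $(G,\rho,S)$ be a pattern with $W(G)\ge0$, and let $\tau>0$. The slice contains a point with $T=G/\tau$ if and only if $\tau\in J$.
\end{lemma}

\begin{IEEEproof}
Such a point exists if and only if
\[
\text{(i) } TQ\le R+G,\qquad\text{(ii) } Tq_i^+\le u_i\ \ (i\in S),\qquad\text{(iii) } R+G\le\sum_{i\in S}u_i .
\]
Condition (i) says that $\tau\ge Q-\rho$. If $\tau>1$, then $u_i=T$. In this case (ii) holds, and (iii) says that $\tau\le|S|-\rho$. It remains to show that (i) implies (ii) and (iii) when $\tau\le1$.

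If $\rho\le1$, concavity gives $q_i\le h_i'(G)\le h_i(G)/G$. Hence $u_i\ge(R+G)q_i^+$. Both conditions follow, because $Q\ge1$ and $R+G\ge TQ\ge T$.

If $\rho>1$, all $q_i$ are positive, so $S=\VV$ and $\sum_iq_i=1$. Then $u_i\ge Rq_i+h_i(G)\ge Tq_i$, and $\sum_iu_i\ge R+G+W(G)\ge R+G$.
\end{IEEEproof}

A \emph{range} consists of numbers $G_0<G_-\le G_+\le M$ with $W(G_+)\ge0$. A design is \emph{in the range} if $G_-\le G\le G_+$ and $\bar s\le M$. By concavity, $W\ge0$ on $[G_-,G_+]$. Every design with $W(G)>W(G_0)$, that is, every design that beats voluntary contributions, lies in some range. Define
\[
\kappa\triangleq\max_{G_-\le G\le G_+}|\KK(G)|,\qquad
\Lambda\triangleq1+\log\frac{G_+}{G_-}+\sum_i\log\frac1{a_i(G_-)} .
\]

\begin{theorem}\label{th:approx}
Let Assumptions~\ref{as:h} and~\ref{as:g} hold, and fix a range. Suppose that each $g_\ell$ is $1$-Lipschitz in the $\ell_1$ norm on $\{s\ge0,\ 0<R\le\bar s\le2M\}$. Let $0<\epsilon\le M$ and $\Delta=\epsilon G_-/(25N^2M^2)$. By solving $O(2^\kappa N\Lambda^2/\Delta^2)$ convex programs, or $O(N\Lambda/\Delta)$ if $\kappa=0$, one obtains a list with the following properties.
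\begin{description}
\item[(a)] Each member is a design, so that its equilibrium is exact, and it satisfies $g_\ell(s,R)\le\epsilon$ for all $\ell$.
\item[(b)] For every feasible design in the range, some member has an aggregate payoff at most $\epsilon$ lower and a cost at most $(1+\alpha)\epsilon$ higher.
\end{description}
\end{theorem}

\begin{IEEEproof}
Choose a grid of levels from $G_-$ to $G_+$ such that the continuous increasing function $G\prod_ia_i(G)$ grows by a factor of at most $1+\Delta$ between neighbors. A grid of $O(\Lambda/\Delta)$ points suffices. A \emph{grid pattern} is a pattern $(G',\rho',S')$ with $G'$ in the grid and $\rho'=\bar\rho(G')(1+\Delta)^{-j}$ for an integer $j\ge0$.

Such a pattern has $e^{-\Lambda}<\hat\rho(G')\le\rho'<2$. By Theorem~\ref{th:main}, each grid level therefore has $O(2^\kappa\Lambda/\Delta)$ grid patterns, and only one if $\kappa=0$.

On each polyhedron of each grid pattern, minimize the cost subject to $\bar s\le2M$ and $g_\ell\le\epsilon$ for all $\ell$. The feasible sets are compact. Whenever one is nonempty, convert a minimizer into a design by~\eqref{eq:recover} and add it to the list. This gives the count and (a).

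For (b), let $(s,R,T)$ be the outcome of a feasible design in the range, and let $(G,\rho,S)$ be a pattern whose slice contains it. Primes denote the quantities of the grid pattern chosen next.

\begin{claim}\label{cl:pattern}
Some grid pattern satisfies $S'\supseteq S$ and
\[
1\le\frac{G'}{G}\le1+\Delta,\qquad 1\le\frac{a_i'}{a_i}\le1+\Delta,\qquad 1\le\frac{\rho'}{\rho}\le(1+\Delta)^2,\qquad |(q_i')^+-q_i^+|\le2\Delta ,
\]
where $a_i'$ stands for $a_i(G')$.
\end{claim}
\begin{IEEEproof}
Round $G$ up to the grid. This gives the first two bounds. Let $\rho'$ be the least number $\bar\rho(G')(1+\Delta)^{-j}$, $j\ge0$, that is at least $\min\{(1+\Delta)\rho,\bar\rho(G')\}$. The third bound holds because $\rho\le\bar\rho(G)\le\bar\rho(G')$.

Put $S'=S\cup\{i:q_i'\ge0\}$. Since $\rho'\le\bar\rho(G')$, we have $\sum_\VV q_i'\le1$. If $\rho'=\bar\rho(G')$, then $\sum_{S'}q_i'\ge\sum_\VV q_i'=1$. Otherwise $\rho'\ge(1+\Delta)\rho$, so $q_i'\ge q_i$ and $\sum_{S'}q_i'\ge\sum_Sq_i\ge1$. In both cases we have a pattern.

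Finally, $q_i^+=1-\min\{1,a_i/\rho\}$, and $a_i/\rho$ is multiplied by a factor within $2\Delta$ of $1$. This gives the last bound.
\end{IEEEproof}

\begin{claim}\label{cl:point}
The slice of this grid pattern contains a point with $\|s'-s\|_1+|R'-R|+|T'-T|\le\epsilon$.
\end{claim}
\begin{IEEEproof}
Put $\eta=N\Delta M/G_-$ and $\beta=\eta M=\epsilon/(25N)$. Then $2\Delta\le\eta\le1/50$. Note that $G,R,T\le\bar s\le M$. By Lemma~\ref{lem:range}, the number $\tau=G/T\ge G_-/M$ lies in $J$.

By Claim~\ref{cl:pattern}, the left end of $J'$ exceeds that of $J$ by at most $2N\Delta$. The right end of $J'$ is below that of $J$ by at most $\rho'-\rho\le4\Delta$. Let $\tau'$ be the point of $J'$ nearest to $\tau$. Then $|\tau'-\tau|\le2N\Delta\le2\eta\tau$, and in particular $\tau'>0$.

Set $T'=G'/\tau'$ and $R'=\rho'T'$. Then $|T'/T-1|\le3\eta$ and $|R'/R-1|\le5\eta$. Using $Rq_i=R-a_iT$, we obtain
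\begin{equation}\label{eq:est}
\begin{gathered}
0\le G'-G\le\beta,\qquad|T'-T|\le3\beta,\qquad|R'-R|\le5\beta,\\
|T'(q_i')^+-Tq_i^+|\le4\beta,\qquad|R'q_i'-Rq_i|\le9\beta .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:range}, the new slice contains a point with these values of $R'$ and $T'$. We distinguish two cases.

\emph{Case 1: $\tau>1$, or both $\tau\le1$ and $\tau'\le1$.} Here $u_i'\ge u_i-9\beta$. Indeed, if $\tau>1$, then $u_i=T<G'$ and $u_i'\ge\min\{T',G'\}$. Otherwise both caps are given by the second line of~\eqref{eq:cap}, and $h_i(G')\ge h_i(G)$.

For $i\in S'$, project $s_i$ onto the nonempty interval $[T'(q_i')^+,u_i']$. Each coordinate moves by at most $9\beta$, and those outside $S'$ are already zero. The sum is now within $(9N+6)\beta$ of $R'+G'$. Since the slice contains a point at $T'$, the sum can be corrected by moving coordinates in a common direction within their intervals. Hence $\|s'-s\|_1\le(18N+6)\beta$.

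\emph{Case 2: $\tau\le1<\tau'$.} Here the caps may drop sharply. However, $\tau'$ must be the left end of $J'$, so $T'Q'=R'+G'$. The only point of the slice at $T'$ therefore has $s_i'=T'(q_i')^+$. The numbers $s_i-Tq_i^+$ are nonnegative, and by~\eqref{eq:est} their sum is $R+G-TQ\le(4N+6)\beta$. Hence $\|s'-s\|_1\le(8N+6)\beta$.

In both cases the total distance is at most $(18N+14)\beta\le25N\beta=\epsilon$.
\end{IEEEproof}

The point of Claim~\ref{cl:point} satisfies $\bar s'\le2M$ and $g_\ell(s',R')\le\epsilon$, so it is feasible for one of the programs. Its cost exceeds the original cost by at most $(1+\alpha)\epsilon$. The listed minimizer of that program costs no more and has level $G'$. Since each $h_i$ is increasing, $W(G')\ge W(G)-(G'-G)\ge W(G)-\epsilon$.
\end{IEEEproof}

\begin{remark}
Part (b) applies in particular to any solution of~\eqref{eq:bilevel} in the range. The member with the largest aggregate payoff then falls short of the optimal payoff by at most $\epsilon$, although the member that also matches the optimal cost may be a different one. Running the scheme with $g_\ell+\epsilon$ in place of $g_\ell$ gives feasible designs that match every design in the range with slack at least $\epsilon$.
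\end{remark}

\section{Hardness of the high-level problem}\label{sec:hard}
The \emph{$\epsilon$-gap problem} asks to distinguish instances that have a feasible design from instances in which no design satisfies $g_\ell\le\epsilon$ for all $\ell$. If the feasible design is promised to be in a given range, the list of Theorem~\ref{th:approx} answers this question by being nonempty or empty.

We use the NP-hardness of Vertex Cover and 3SAT~\cite{Karp}. We also use that, under the exponential time hypothesis (ETH), Vertex Cover on $n$ vertices cannot be solved in time $2^{o(n)}$~\cite{IPZ}.

\begin{theorem}\label{th:hard}
Consider instances with $h_i(G)=b_i\log(1+G)$ and $1$-Lipschitz affine constraints with rational coefficients.
\begin{description}
\item[(a)] The gap problem is NP-hard for some $\epsilon=\Theta(N^{-2})$, even if $b_i\in\{\frac16,\frac12\}$ and the constraints imply $G<G^*$. Under ETH, it cannot be solved in time $2^{o(\kappa)}$ times a polynomial in the input length and $1/\epsilon$.
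\item[(b)] The gap problem is NP-hard for some $\epsilon=2^{-\Theta(N)}$, even if all $b_i=1$, so that $\kappa=0$, and the constraints imply $G>G^*$.
\end{description}
In both parts, the feasible design may be promised to have a unique equilibrium and to lie in a given range with $M$, $1/G_-$ and $\Lambda$ all $O(N)$.
\end{theorem}

\begin{IEEEproof}
In these instances $G_0=0$. An equality constraint stands for two inequalities, and all constants in $O(\cdot)$ are absolute.

(a) Take a graph with $n$ vertices and an integer $1\le k\le n$. Create $k+10$ \emph{strong} players with $b_i=\frac12$, including player~1. Create one \emph{vertex} player with $b_i=\frac16$ for each vertex. With $\sigma=3/(6k+5)$, impose
\[
\bar s-R=1,\qquad R=\tfrac{25}{3}\sigma,\qquad s_1\le\sigma,\qquad s_v+s_w\ge\sigma\ \text{ for each edge } vw .
\]
Here $G^*=\sum_ib_i-1>1$. At $G=1$, strong players have $a_i=\frac34$ and vertex players have $a_i=\frac{11}{12}$. If also $\rho=\frac56$, their values of $q_i$ are $\frac1{10}$ and $-\frac1{10}$, respectively.

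Suppose that there is a vertex cover $C$ of size $k$. Let the strong players and the players in $C$ invest $\sigma$, let the others invest nothing, and put $T=10\sigma$. Then $G=1$ and $\rho=\frac56$. We have $Tq_i^+\le s_i\le\min\{T,G\}\le u_i$ and $\sum_\VV q_i\le\sum_{\VV_a}q_i=1$. By Theorem~\ref{th:main}(a), this is the outcome of a feasible design. Its equilibrium is unique by (P4), since $\bar c=2k\sigma>0$. It lies in the range $G_-=G_+=1$, $M=4$.

Conversely, let a design satisfy the constraints up to $\epsilon=\gamma/N^2$, where $\gamma>0$ is a small constant. Then $G=1+O(\epsilon)$, and each $a_i$ is within $O(\epsilon)$ of the value above. Put $\theta=1/\rho$. Since $\rho\le\bar\rho(G)<N/(N-1)$, we have $\theta>\frac9{10}$. The bound $Tq_1\le s_1$ gives
\[
\theta(1-a_1\theta)\le s_1/R\le\tfrac3{25}+O(N\epsilon).
\]
For $\theta\ge\frac9{10}$, the left side has slope at most $-\frac14$. At $\theta=\frac65$ it equals $\frac3{25}+O(\epsilon)$. Hence $\theta\ge\frac65-O(N\epsilon)$. It follows that $q_i\le\frac1{10}+O(N\epsilon)$ for strong players and $q_i\le-\frac1{10}+O(N\epsilon)$ for vertex players.

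Since $\epsilon<\sigma$, the active vertex players form a cover $C$. By~\eqref{eq:system},
\[
1\le\sum_{i\in\VV_a}q_i\le\frac{k+10-|C|}{10}+O(\gamma).
\]
For small $\gamma$ this forces $|C|\le k$. The statement under ETH follows from $\kappa\le N\le2n+10$.

(b) Take a 3SAT formula with $n\ge3$ variables, and let $N=2n+1$. Then $G^*=N-1$. By Theorem~\ref{th:main}(c), every design has $q_i=1/N$ and $\rho=\frac N{N-1}\cdot\frac G{1+G}$. The bound $s_1\ge Tq_1$ therefore reads
\begin{equation}\label{eq:product}
\Big(\frac{N^2}{N-1}s_1-R\Big)G\ge R .
\end{equation}
Define the affine functions $v_j=s_{2j}-s_{2j+1}$ for $1\le j\le n$, together with
\[
v_{n+1}=0,\qquad z=1+\frac{v_1}8,\qquad Y=\sum_{j=1}^n64^{1-j}\Big(1+\frac{v_{j+1}}4\Big).
\]
Telescoping gives
\begin{equation}\label{eq:tele}
Y-v_1^2=\sum_{j=1}^n64^{1-j}\Big[\Big(1+\frac{v_{j+1}}8\Big)^2-v_j^2\Big].
\end{equation}
Give the $j$th variable the value $v_j$ and its negation the value $-v_j$. Require the three values in each clause to sum to at least $-2$. Also impose
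\[
|v_j|\le1+\frac{v_{j+1}}8\ \ (1\le j\le n),\qquad \bar s-R=2Nz,\qquad \frac{N^2}{N-1}s_1-R=z,\qquad R=2N\Big(1+\frac{v_1}4+\frac Y{64}\Big).
\]
These constraints imply $|v_j|\le\frac87$, so $\frac67\le z\le\frac87$ and $G\ge\frac{12}7N>G^*$.

Suppose that the formula is satisfiable. For $j=n,\dots,1$, set $v_j=\pm(1+v_{j+1}/8)$, with the plus sign for true variables. Then $\frac67\le|v_j|\le\frac87$, so each clause sums to at least $\frac67-\frac{16}7>-2$. By~\eqref{eq:tele}, $Y=v_1^2$. Put
\[
G=2Nz,\quad R=2Nz^2,\quad T=\frac R{\bar\rho(G)},\quad s_1=\frac TN,\quad s_{2j}=\nu+\frac{v_j}2,\quad s_{2j+1}=\nu-\frac{v_j}2,
\]
where $\nu=(R+G-s_1)/(N-1)$. Then~\eqref{eq:product} holds with equality, and all the imposed constraints are satisfied.

We check~\eqref{eq:system}. We have $N\ge7$, $R+G<5N$ and $\frac{N-1}NR<T<R$. Consequently $T/N+\frac{12}7\le\nu<6$, $T>8$ and $G\ge12$. Hence $T/N\le s_i<7<\min\{T,G\}\le u_i$ for all $i$. Thus we have a feasible design, and its equilibrium is unique by (P4). It lies in the range $G_-=\frac{12}7N$, $G_+=\frac{16}7N$, $M=5N$. Here $W(G_+)\ge0$ because $\log17>\frac{16}7$.

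Conversely, suppose that the formula is unsatisfiable and that some design satisfies the constraints up to a small $\epsilon$. Then $|v_j|\le\frac87(1+\epsilon)$, and every bracket in~\eqref{eq:tele} is at least $-O(\epsilon)$. Declare variable $j$ true if $v_j>0$. Some clause is false, so its three values are nonpositive and sum to at least $-2-\epsilon$. One of them has $|v_j|\le(2+\epsilon)/3$. The corresponding bracket is at least $\frac{36}{49}-\frac49-O(\epsilon)>\frac14$. Therefore
\[
Y-v_1^2\ge\tfrac14\,64^{1-n}-O(\epsilon).
\]
On the other hand,~\eqref{eq:product} gives
\[
(z+\epsilon)(2Nz+\epsilon)\ge2N\Big(1+\frac{v_1}4+\frac Y{64}\Big)-\epsilon .
\]
Since $z^2=1+v_1/4+v_1^2/64$, this implies $Y-v_1^2\le O(\epsilon)$. The two bounds are incompatible for $\epsilon=\gamma\,64^{-n}$ with a small constant $\gamma$. Finally, dividing the constraints and $\epsilon$ by a factor $O(N)$ makes the constraints $1$-Lipschitz.
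\end{IEEEproof}

Thus, unless $\mathrm P=\mathrm{NP}$, problem~\eqref{eq:bilevel} has no general exact reformulation that can be constructed and solved in polynomial time. Neither converse above uses the caps, so the hardness persists if equilibria are replaced by solutions of the first order conditions with $G,T>0$.

\section{Case study}\label{sec:case}
Let the only constraint be a budget $R\le B$. For $G_0<G\le G^*$, let $A_k(G)$ be the sum of the $k$ smallest numbers $a_i(G)$, and put
\[
\mu(G)=\min_{2\le k\le N}\frac{A_k(G)}{k(k-1)},\qquad R_{\min}(G)=\frac{\mu(G)\,G}{1-\mu(G)} .
\]
We have $\mu(G)\le1/N$, and $R_{\min}$ is continuous and strictly increasing.

We show that $R_{\min}(G)$ is the least reward of a design with level $G$. A pattern with $|S|=k$ has $A_k/(k-1)\le\rho\le1$. Lemma~\ref{lem:range} gives $G/T\le k-\rho$, so
\begin{equation}\label{eq:rmin}
R\ge\frac{\rho\,G}{k-\rho}\ge R_{\min}(G).
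\end{equation}
To attain the bound, take a minimizing $k$, let $S$ consist of $k$ players with the smallest $a_i$, and put $\rho=A_k/(k-1)$. If a player outside $S$ had $a_i\le\rho$, then $A_{k+1}\le k\rho$, and $k+1$ would give a smaller ratio. So $(G,\rho,S)$ is a pattern, and Lemma~\ref{lem:range} with $\tau=k-\rho$ gives equality in~\eqref{eq:rmin}.

The only pattern at $G^*$ is $(G^*,1,\VV)$. Hence the least reward that induces the social optimum is exactly
\[
R_{\min}(G^*)=\frac{G^*}{N-1},
\]
whereas~\eqref{eq:KZ} is feasible for every $B>0$. Levels above $G^*$ need a larger reward. Indeed, they have $T<R$, and by~\eqref{eq:cap} either $T\ge G$ or $R+G\le NT$.

Now let $\lim_{G\downarrow G_0}R_{\min}(G)<B<G^*/(N-1)$, so that the social optimum is unattainable. Since $W$ increases on $[0,G^*]$, the optimal level is the root of $R_{\min}(G)=B$. Equality in~\eqref{eq:rmin} forces $T=(B+G)/k$ for a minimizing $k$, and the least such $k$ gives the least cost. With the corresponding $S$, a solution of~\eqref{eq:bilevel} is
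\[
R=B,\qquad s_i=T,\quad c_i=\frac{a_iT^2}B\quad(i\in S),\qquad s_i=c_i=0\quad(i\notin S).
\]

As an illustration, take the benefit functions of the demand response study in~\cite{KZ}, with a budget in place of the network constraints. There are $N=20$ users with $h_i(G)=b_i\log(1+G)$, where $b_i\le130$ and $\sum_ib_i=2318$. The social optimum is $G^*=\$2317$, with $W(G^*)\approx\$15644$. Inducing it requires a reward of $\$2317/19\approx\$121.95$. For $B=\$100$, the formulas give $k=20$ and $G\approx\$1921.9$. Each user invests about $\$101.1$, and the aggregate payoff is about $\$15606$.

\section{Conclusions}
We have reformulated the bi-level lottery design problem exactly, without assuming that the social optimum is attainable. Each level near or above the social optimum requires at most $N+2$ convex programs. On bounded ranges above voluntary provision with nonnegative aggregate payoff, Lipschitz instances admit an approximation scheme with exact equilibria, while exact feasibility is NP-hard. The scheme does not cover the remaining levels, none of which improves on voluntary contributions. Outside the conditions of (P4), we leave open the problem in which the equilibrium is selected against the planner.

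\end{document}
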